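# FROM TANGENT CHORDS TO THE LIMIT LAWS OF THE CONVEX HULL ESTIMATORS VIA RENEWAL THEORY

Claude

*Autonomous unpublished manuscript*

*Abstract.* A short proof is given of the theorem of Lo (1992) on the asymptotic normality of the deletion estimators of the probability and the area missed by the convex hull of a uniform sample from a convex polygon or from the unit disk. The central limit theorem for the number of vertices, on which that result rests, is proved along the way. The hull of a Poisson sample is surrounded by successive tangent chords of the domain. In the disk their end points perform a random walk, and the number of vertices becomes, up to a small error, a renewal sum with 1-dependent terms. The same chords reduce a polygon to independent triangles. The deletion identity then carries both results over to a fixed sample size.

**1. Introduction.** The study of the convex hull of a random sample in the plane began in earnest with Rényi and Sulanke (1963) and Efron (1965). Let $X_1,X_2,\dots$ be independent and uniform on a planar convex set $V$. Let $V_n$ be the convex hull of the first $n$ points and $N_n$ its number of vertices. A point is a vertex exactly when it lies outside the hull of the others, so that

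$$
p_n:=P(X_n\notin V_{n-1})=\frac{E\operatorname{vol}(V\setminus V_{n-1})}{\operatorname{vol}(V)}=\frac{EN_n}{n}.\tag{1.1}
$$

This is Efron's identity. Lo (1992) interpreted $N_n/n$ as a Turing–Good estimator of $p_n$, and $(N_n/n)\operatorname{vol}(V_n)$ as an estimator of the missed area. His Theorem 3.1 says that both are asymptotically normal. The variance attached to $N_n$ is $(10/27)r\log n$ for a convex polygon with $r$ vertices, and $2\pi C_2n^{1/3}$, with $0<C_2<1$, for the unit disk.

Lo's proof quotes the central limit theorem for $N_n$ of Groeneboom (1988), and nearly all the difficulty lies there. Groeneboom approximates the vertices by a Markov process, shows that it is strongly mixing and computes its variance. Khamdamov (2020) also treats the disk by mixing and martingale methods. More general bodies are covered by Reitzner (2005), Pardon (2011, 2012) and Thäle (2026), who combine cap estimates with dependency graphs, mixing bounds or second-order Poincaré inequalities. Their limit theorems are normalized by the true variance, whose asymptotic form is a separate question.

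For polygons more direct arguments are known. Nagaev and Khamdamov (1991), Nagaev (1995) and Groeneboom (2012) describe the hull near a corner by independent exponential and uniform variables. Gusakova, Reitzner and Thäle (2022) split the hull into convex chains in triangles. Such chains were analyzed by Buchta (2006), Gusakova and Thäle (2020) and Besau and Thäle (2025), among others.

Our purpose is to prove all of Lo's theorem, with the bounds on its constants, from one elementary construction. From a boundary point of $V$ draw the chord which just touches the hull. From its other end draw the next such chord, and continue. For a Poisson sample the pieces cut off have independent exponential areas. In a disk the area of a segment determines its arc, so the chords advance by *independent, identically distributed steps*. Between two successive points of contact the hull is a convex chain in a triangle which has not yet been examined. This independence takes the place of the limit process and the mixing estimates.

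Iterating tangent chords is Poncelet's construction, and it also occurs in the nested polygon algorithm of Aggarwal et al. (1989). We have not found it used to give the random hull a renewal structure. Proposition 2.1 and the proof of Proposition 3.1(b) adapt the corner argument in Groeneboom (2012, Section 2), which goes back to Nagaev and Khamdamov. The reduction of a polygon to triangles follows the idea of Gusakova, Reitzner and Thäle.

No result on random hulls is assumed. Besides textbook probability we use only the following theorem of Hoeffding and Robbins (1948). If $Z_1,Z_2,\dots$ is stationary and 1-dependent, with $EZ_1=0$ and $E|Z_1|^3<\infty$, then

$$
k^{-1/2}\sum_{i\le k}Z_i\to_d N(0,\gamma^2),\qquad \gamma^2=\operatorname{Var}Z_1+2\operatorname{Cov}(Z_1,Z_2).\tag{1.2}
$$

Section 2 describes the construction. Section 3 applies it to Poisson samples in a triangle, a polygon and a disk. Section 4 returns to samples of size $n$, and there Lo's theorem is stated in full and proved.

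**2. A general chord construction.** Consider a Poisson process of constant intensity on $V$, with $s$ points on average. Write $N(s)$ for the number of vertices of its hull. The *mass* of a region is the expected number of points in it. The letters $c$ and $C$ denote positive constants which depend at most on $V$.

Let $D\subset V$ be a compact convex set of mass $a>0$, and let $b$ be a boundary point of $D$. To *sweep* $D$ from $b$ is to turn a ray about $b$ through $D$, from one extreme position toward the other, until it meets a point $w$ of the process. The ray then contains a chord $[b,b']$ of $D$.

PROPOSITION 2.1. *A sweep can be generated by independent variables $\xi$ and $B$, where $\xi$ is standard exponential and $B$ has density $2(1-x)$ on $(0,1)$, as follows. If $\xi\ge a$, then $D$ contains no point. If $\xi<a$, the swept part has mass $\xi$ and*

$$|w-b'|=B\,|b-b'|.$$

*Given $(\xi,B)$, the other points form a Poisson process of the original intensity on the unswept part.*

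PROOF. Give $x\in D$ two coordinates. The first is the mass swept before the ray reaches $x$. The second is the square of the ratio of $|x-b|$ to the length of the chord from $b$ through $x$. By polar coordinates, mass becomes Lebesgue measure on $[0,a]\times[0,1]$. Extend the image process to a unit Poisson process on $[0,\infty)\times[0,1]$, and call its leftmost point $(\xi,(1-B)^2)$. The two coordinates of this point are independent, exponential and uniform. Given them, the process to the right is again Poisson. □

Direct integration gives

$$
EB=\tfrac13,\qquad E(-\log B)=\tfrac32,\qquad \operatorname{Var}(\log B)=\tfrac54.\tag{2.1}
$$

Successive sweeps of unexamined regions produce independent copies $(\xi_i,B_i)$ of $(\xi,B)$. When the sweeping ends, we complete the sequence with further independent copies.

The sweeps will leave a convex polygon containing all the points. Suppose that two of its sides meet at $b$, and that each carries exactly one point of the process, $w$ and $w'$ respectively, in its relative interior. Then $w$ and $w'$ are vertices of the hull, and the line $ww'$ cuts the triangle $wbw'$ off the polygon. The hull vertices between $w$ and $w'$ are therefore the vertices, other than $w$ and $w'$, of the hull of $w$, $w'$ and the points in this triangle. We call their number the *chain count* of the triangle. Given the sweeps, chain counts at different corners are independent, since the triangles have disjoint interiors.

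**3. Three examples.**

*3.1. The triangle.* Let $wbw'$ have mass $a$, and sweep it from $w$, starting along $[w,b]$. The first point met, say $x$, is the next vertex of the chain. The chord through it ends at some $b'\in[b,w']$. The rest of the chain is the chain of the triangle $xb'w'$, whose mass is $(a-\xi_1)B_1$. Repeating the step gives triangles of masses

$$a_0=a,\qquad a_k=(a_{k-1}-\xi_k)^+B_k=B_1\cdots B_k\,(a-S_k)^+,$$

where

$$S_k=\sum_{j=1}^k\frac{\xi_j}{B_1\cdots B_{j-1}}.$$

A $k$th vertex is found exactly when $\xi_k<a_{k-1}$, that is, when $S_k<a$. Hence the chain count has the law of

$$
K(a)=\#\{k\ge1: S_k<a\}.
$$

This formula defines a nondecreasing process $K$ on $[0,\infty)$. Put $f(a)=EK(a)$. From now on $K_1,K_2,\dots$ are independent copies of $K$, independent of the sweeps of $V$. After enlarging the probability space, we may write the chain count of the $i$th corner triangle as $K_i$ evaluated at the mass of that triangle.

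PROPOSITION 3.1. (a) *For $a,a'\ge0$ we have $EK(a)^2\le a$ and $|f(a)-f(a')|\le\frac32|a-a'|$.*

(b) *As $a\to\infty$,*

$$
\frac{K(a)-\frac23\log a}{\sqrt{(10/27)\log a}}\to_d N(0,1),\qquad f(a)=\tfrac23\log a+o\big(\sqrt{\log a}\big).
$$

PROOF. (a) Since $E(x-\xi)^+=x-P(\xi<x)$ for $x\ge0$, the recursion gives

$$3Ea_k=Ea_{k-1}-P(K(a)\ge k).$$

Multiply by $3^{k-1}$ and sum over $k$. As $2k-1\le3^{k-1}$,

$$EK(a)^2=\sum_k(2k-1)P(K(a)\ge k)\le\sum_k3^{k-1}P(K(a)\ge k)\le a.$$

Given all variables except $\xi_k$, the density of $S_k$ is at most $B_1\cdots B_{k-1}$. Its unconditional density is thus at most $3^{1-k}$, and these bounds sum to $3/2$.

(b) Write

$$\log S_k=\sum_{j<k}(-\log B_j)+\log Q_k,\qquad Q_k=\sum_{j\le k}\xi_jB_j\cdots B_{k-1}.$$

Since $Q_k\ge\xi_k$ and $EQ_k\le3/2$, the fourth moments of $\log Q_k$ are bounded. By (2.1),

$$
\frac{\log S_k-3k/2}{\sqrt{5k/4}}\to_d N(0,1),\qquad E(\log S_k-3k/2)^4\le Ck^2.\tag{3.1.1}
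$$

Put $m=\frac23\log a$, so that $K(a)\ge k$ if and only if $\log S_k<3m/2$. Taking $k=\lceil m+x\sqrt m\,\rceil$ in the first part of (3.1.1) shows that $(K(a)-m)/\sqrt m\to_d N(0,5/9)$. This is the first assertion.

The second part of (3.1.1) and Markov's inequality, with $k=\lceil m\pm x\sqrt m\,\rceil$, give

$$P(|K(a)-m|>x\sqrt m)\le Cx^{-2}\qquad(m\ge1,\ x\ge2).$$

So $(K(a)-m)/\sqrt m$ is uniformly integrable, and its mean tends to $0$. □

*3.2. The polygon.* Here and in Section 3.3 we find functions $g$ and $\sigma$ such that, as $s\to\infty$,

$$
\frac{N(s)-g(s)}{\sigma(s)}\to_d N(0,1),\qquad EN(s)=g(s)+o(\sigma(s)).\tag{3.2.1}
$$

PROPOSITION 3.2. *If $V$ is a convex polygon with $r\ge3$ vertices, then* (3.2.1) *holds with $g(s)=\frac23r\log s$ and $\sigma^2(s)=\frac{10}{27}r\log s$.*

PROOF. Let the vertices be $v_0,v_1,\dots,v_r=v_0$, in counterclockwise order, and put $b_0=v_0$. For $i=1,\dots,r$, sweep what remains of $V$ counterclockwise from $b_{i-1}$. Call the point found $w_i$ and the chord $[b_{i-1},b_i]$. The event

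$$G=\{\xi_1,\dots,\xi_r\le s^{1/4},\ 1-B_1\ge s^{-1/2}\}$$

has $P(G^c)=O(1/s)$.

Suppose that $G$ occurs and $s$ is large. Each sweep covers an area $O(s^{-3/4})$. By induction, the $i$th sweep removes a thin triangle $b_{i-1}v_ib_i$ with $|b_i-v_i|=O(s^{-3/4})$. Here $b_i$ lies on $[v_i,v_{i+1}]$ for $i<r$, and $b_r$ lies on $[b_0,b_1]$. Since $|w_1-b_0|=(1-B_1)|b_1-b_0|\ge cs^{-1/2}$, the point $b_r$ is in the first half of $[b_0,w_1]$.

We are left with the polygon $b_1\cdots b_r$. Its sides and angles are uniformly close to those of $V$, and each side carries one $w_i$. Read indices modulo $r$. The mass $T_i$ of the triangle $w_ib_iw_{i+1}$ satisfies

$$\zeta_is\le T_i\le s,\qquad \zeta_i=cB_i(1-B_{i+1})\le 1.$$

By Section 2, $N(s)=r+\sum_iK_i(T_i)$ on $G$.

Proposition 3.1(b) implies that $f(a)=\frac23\log^+a+o(\sqrt{\log s})$ uniformly in $0\le a\le s$. Therefore

$$E[K_i(s)-K_i(T_i);G]\le E[f(s)-f(\zeta_is)]\le\tfrac23E\log(1/\zeta_i)+o\big(\sqrt{\log s}\big),$$

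and $E\log(1/\zeta_i)$ is a finite constant.

The event $G^c$ contributes little. Indeed, $E[K_i(s);G^c]=f(s)P(G^c)=o(1)$. The total number $M$ of points satisfies $N(s)\le M\le2s+(M-s)^2/s$, whence $E[N(s);G^c]\le2sP(G^c)+1=O(1)$. Altogether,

$$E\Big|N(s)-\sum_{i=1}^rK_i(s)\Big|=o\big(\sqrt{\log s}\big).$$

Now apply Proposition 3.1(b) to the $r$ independent terms. □

*3.3. The disk.* The constants will be expressed through one stationary sequence, which does not depend on $s$. Put

$$
L_i=\xi_i^{1/3},\qquad T_i=3B_i(1-B_{i+1})L_iL_{i+1}(L_i+L_{i+1}),\qquad Y_i=1+K_i(T_i),
$$

$$
\ell=EL_1=\Gamma(4/3),\qquad \mu=EY_1/\ell,\qquad Z_i=Y_i-\mu L_i.
$$

The sequence $(Z_i)$ is stationary, centered and 1-dependent. It has all moments, because a chain count is at most the number of points in its triangle. With $\gamma^2$ as in (1.2), define

$$
C_1=\frac{EY_1}{(12\pi)^{1/3}\ell},\qquad C_2=\frac{\gamma^2}{(12\pi)^{1/3}\ell}.\tag{3.3.1}
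$$

PROPOSITION 3.3. *Both $C_1$ and $C_2$ lie strictly between $0$ and $1$. If $V$ is the unit disk, then* (3.2.1) *holds with $g(s)=2\pi C_1s^{1/3}$ and $\sigma^2(s)=2\pi C_2s^{1/3}$.*

PROOF. *The walk.* Put $\varepsilon=(12\pi/s)^{1/3}$ and $t=2\pi/\varepsilon$. The intensity is $12/\varepsilon^3$, so the segment on an arc of length $\theta$ has mass $6(\theta-\sin\theta)/\varepsilon^3$. Define $\theta_i\ge0$ by $\theta_i-\sin\theta_i=(\varepsilon L_i)^3/6$. Then

$$
\varepsilon L_i\le\theta_i\le\varepsilon L_i+C(\varepsilon L_i)^3.\tag{3.3.2}
$$

The lower bound follows from $\theta-\sin\theta\le\theta^3/6$. The upper bound follows from Taylor's formula if $\varepsilon L_i\le1$, and from $\theta_i\le1+(\varepsilon L_i)^3/6$ otherwise.

Fix $b_0$ on the circle. At step $i$, sweep counterclockwise from $b_{i-1}$ the segment on the remaining arc from $b_{i-1}$ to $b_0$. At the first step this is the whole disk. Let

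$$\tau=\min\{k:\theta_1+\dots+\theta_k\ge2\pi\}.$$

By Proposition 2.1, step $i<\tau$ finds a point $w_i$ on a chord $[b_{i-1},b_i]$ which cuts off an arc of length $\theta_i$. Step $\tau$ finds its segment empty. Given all the $(\xi_i,B_i)$, the remaining points form a Poisson process in the inscribed polygon $b_0\cdots b_{\tau-1}$.

For $i\le\tau-2$, the triangle $w_ib_iw_{i+1}$ has angle $\pi-(\theta_i+\theta_{i+1})/2$ at $b_i$. The adjacent sides have lengths $2B_i\sin(\theta_i/2)$ and $2(1-B_{i+1})\sin(\theta_{i+1}/2)$. Its mass is therefore

$$
T_i'=24\varepsilon^{-3}B_i(1-B_{i+1})\Big|\sin\frac{\theta_i}2\,\sin\frac{\theta_{i+1}}2\,\sin\frac{\theta_i+\theta_{i+1}}2\Big|.
$$

Use this formula to define $T_i'$ for every $i$, and put $Y_i'=1+K_i(T_i')$. By (3.3.2), the three sines equal $\varepsilon/2$ times $L_i$, $L_{i+1}$ and $L_i+L_{i+1}$, with errors at most $C\varepsilon^3(L_i+L_{i+1})^3$. Thus $E|T_i'-T_i|=O(\varepsilon^2)$. Monotonicity of $K_i$ and Proposition 3.1(a) now give

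$$
E|Y_i'-Y_i|=E|f(T_i')-f(T_i)|=O(\varepsilon^2).\tag{3.3.3}
$$

Let $R$ be the number of points inside the closing quadrilateral $w_{\tau-1}b_{\tau-1}b_0w_1$, with $R=0$ if $\tau\le2$. By Section 2,

$$
0\le N(s)-\sum_{i\le\tau-2}Y_i'\le1+R.\tag{3.3.4}
$$

The quadrilateral lies in the segment on the union of the last two arcs and the first. On $[0,2\pi]$ the function $\theta-\sin\theta$ lies between two positive multiples of $\theta^3$. Hence the quadrilateral has mass at most $C(\xi_{\tau-1}+\xi_\tau+\xi_1)$.

*The renewal sum.* Let

$$\nu=\min\{k:L_1+\dots+L_k\ge t\},\qquad W=\sum_{i\le\nu}Y_i.$$

Then $\tau\le\nu$ by (3.3.2). The events $\{\tau\ge i\}$ and $\{\nu\ge i\}$ depend only on $\xi_1,\dots,\xi_{i-1}$. So, if $U_i$ is a fixed nonnegative function of $(\xi_i,B_i,K_i,\xi_{i+1},B_{i+1})$, we have Wald's identities

$$
E\sum_{i\le\nu}U_i=E\nu\,EU_1,\qquad E\sum_{i\le\tau}U_i=E\tau\,EU_1.\tag{3.3.5}
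$$

Since $P(L_1>x+y\mid L_1>x)\le P(L_1>y)$, the overshoot $L_1+\dots+L_\nu-t$ has mean at most $\ell$. Thus $t/\ell\le E\nu\le t/\ell+1$. Also,

$$E\tau\ge\frac{2\pi}{E\theta_1}\ge\frac{t}{\ell+C\varepsilon^2}=\frac t\ell-O(\varepsilon).$$

It follows that $E(\nu-\tau)=O(1)$ and $EW=\mu t+O(1)$. For $U_i=\xi_i$ or $U_i=Y_i$, (3.3.5) further gives

$$E\max_{i\le\nu}U_i\le(E\nu\,EU_1^3)^{1/3}=O(t^{1/3}).$$

In particular, $ER=O(t^{1/3})$. By (3.3.4),

$$
|N(s)-W|\le1+R+2\max_{i\le\nu}Y_i+\sum_{i\le\nu}|Y_i'-Y_i|+\sum_{\tau<i\le\nu}Y_i.
$$

By (3.3.3) and (3.3.5), the last two sums have means $O(t\varepsilon^2)$ and $O(1)$. We conclude that

$$
E|N(s)-W|=O(t^{1/3}).\tag{3.3.6}
$$

Now $W-\mu t=\sum_{i\le\nu}Z_i+O_p(1)$, the remainder being $\mu$ times the overshoot. By the law of large numbers, $\nu/k\to1$ for $k=\lfloor t/\ell\rfloor$. Kolmogorov's inequality, applied separately to the even and the odd terms, gives for fixed $\delta,\eta>0$ and large $k$

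$$P\Big(\max_{|j-k|\le\delta k}\Big|\sum_{i\le j}Z_i-\sum_{i\le k}Z_i\Big|>\eta\sqrt k\Big)\le C\delta/\eta^2.$$

As in Anscombe (1952), we may therefore replace $\nu$ by $k$ at a cost of $o_p(\sqrt k)$. Then (1.2) yields

$$(W-\mu t)/\sqrt t\to_d N(0,\gamma^2/\ell).$$

Since $\mu t=g(s)$ and $\gamma^2t/\ell=\sigma^2(s)$, (3.3.6) proves (3.2.1) once we know that $\gamma>0$.

*The constants.* Given all the $(\xi_i,B_i)$, the $Z_i$ are independent. Hence

$$\gamma^2=\lim_k k^{-1}\operatorname{Var}\sum_{i\le k}Z_i\ge E\operatorname{Var}(K_1(T_1)\mid T_1)>0,$$

because $P(K(a)=0)=e^{-a}\in(0,1)$ for $a>0$. Clearly $C_1>0$ as well.

For the upper bounds put $\kappa=EK_1(T_1)$. By Proposition 3.1(a),

$$\kappa\le EK_1(T_1)^2\le ET_1=\tfrac43\Gamma(4/3)\Gamma(5/3)<1.1.$$

The denominator in (3.3.1) exceeds $2.9$, so $C_1<2.1/2.9<1$.

The alternating sums of the $Z_i$ have nonnegative variance, which forces $2\operatorname{Cov}(Z_1,Z_2)\le\operatorname{Var}Z_1$. With all other variables fixed, $Y_1$ is nondecreasing in $L_1$, so $\operatorname{Cov}(Y_1,L_1)\ge0$. Finally, $\operatorname{Var}L_1/\ell^2=\Gamma(5/3)/\Gamma(4/3)^2-1<1/7$. Together these facts give

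$$\gamma^2\le2\operatorname{Var}Z_1\le2\Big[1.1-\kappa^2+\frac{(1+\kappa)^2}7\Big]\le2\Big[1.1+\frac16\Big]<2.6.$$

Therefore $C_2<1$. □

**4. Extending the limit laws to samples of fixed size.** We can now state and prove Theorem 3.1 of Lo (1992).

THEOREM 4.1. (i) *If $V$ is a convex polygon with $r\ge3$ vertices, then as $n\to\infty$,*

$$
\frac{n\,[N_n/n-P(X_n\notin V_{n-1})]}{\sqrt{(10/27)r\log n}}\to_d N(0,1),\tag{4.1}
$$

$$
\frac{n\,[(N_n/n)\operatorname{vol}(V_n)-E\operatorname{vol}(V\setminus V_{n-1})]}{\sqrt{(10/27)r\log n}\,\operatorname{vol}(V)}\to_d N(0,1).\tag{4.2}
$$

(ii) *If $V$ is the unit disk, then as $n\to\infty$, $P(X_n\notin V_{n-1})\sim2\pi C_1n^{-2/3}$ and*

$$
\frac{n^{5/6}\,[N_n/n-P(X_n\notin V_{n-1})]}{\sqrt{2\pi C_2}}\to_d N(0,1),\tag{4.3}
$$

$$
\frac{n^{5/6}\,[(N_n/n)\operatorname{vol}(V_n)-E\operatorname{vol}(V\setminus V_n)]}{\sqrt{2\pi C_2}\,\operatorname{vol}(V)}\to_d N(0,1),\tag{4.4}
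$$

*where $C_1,C_2\in(0,1)$ are given by* (3.3.1).

PROOF. We treat the two cases together, with $g$ and $\sigma$ taken from Proposition 3.2 or 3.3. Realize $N(s)$ as $N_{M(s)}$, where $M(s)$ is Poisson with mean $s$ and independent of the $X_i$. By (1.1), $p_n$ is nonincreasing and $EN(s)=s\,Ep_{M(s)+1}$.

Let $s_\pm=n\pm n^{2/3}$. By Chernoff's bound, the events $\{M(s_+)<n\}$ and $\{M(s_-)\ge n\}$ have probability $o(1/n)$. Hence

$$\frac n{s_+}EN(s_+)-o(1)\le np_n\le\frac n{s_-}EN(s_-)+o(1).$$

In both cases $(n/s_\pm)g(s_\pm)=g(n)+O(1)$ and $\sigma(s_\pm)\sim\sigma(n)$. So (3.2.1) gives

$$
np_n=EN_n=g(n)+o(\sigma(n)).\tag{4.5}
$$

This proves the first assertion of (ii), and shows that $p_n=O(n^{-2/3})$ in both cases.

For $j<k$, the hulls $V_j$ and $V_k$ differ only if one of $X_{j+1},\dots,X_k$ is a vertex of $V_k$. This has probability at most $(k-j)p_k$. Since $\max(M(n),n)\ge n$,

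$$P(V_{M(n)}\ne V_n)\le p_n\,E|M(n)-n|\le p_n\sqrt n\to0.$$

Combining this with (3.2.1) and (4.5), we obtain

$$
(N_n-np_n)/\sigma(n)\to_d N(0,1),\tag{4.6}
$$

which is (4.1) and (4.3).

Finally, put $D_n=\operatorname{vol}(V\setminus V_n)/\operatorname{vol}(V)$. Then $ED_n=p_{n+1}\le p_n$, so Markov's inequality, applied to each factor, gives $N_nD_n=O_p(np_n^2)=o_p(1)$. Thus

$$N_n\operatorname{vol}(V_n)/\operatorname{vol}(V)=N_n+o_p(1).$$

The centering terms are $nED_{n-1}=np_n$ and, by (4.5), $nED_n=np_{n+1}=np_n+o(\sigma(n))$. Hence (4.2) and (4.4) follow from (4.6). □

REMARK. By uniqueness of the limit law, (3.3.1) represents the constants of Groeneboom (1988) and Lo (1992). The proof gives no rate of convergence, and it does not cover the general smooth sets mentioned in the remark after Lo's theorem. For rates over all planar convex bodies, see Thäle (2026).
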